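# The cost of multiplier jumps: the exact order of SQP along a dual-degenerate path

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the active constraint gradients of a parametric nonlinear program are dependent, its multipliers can jump, and path-following methods take special steps to control them. We ask what the jumps cost if nothing is done about them. We consider canonically perturbed problems with Lipschitz second derivatives that satisfy the Mangasarian–Fromovitz, constant rank, and general strong second-order conditions along a compact solution path. The method is basic sequential quadratic programming (SQP), with exact Hessians, localized steps, and arbitrary subproblem multipliers. From a neighborhood whose size does not depend on the parameter, it converges two-step quadratically and with R-order at least $\rho=1.6956\ldots$, the real root of $\rho^3=\rho^2+2$. The error recurrence behind this order fails at no more than $\kappa$ iterations, where $\kappa$ is the largest rank deficiency of the active Jacobian. Both $\rho$ and $\kappa$ are best possible. In particular, a polynomial problem in five variables has an open set of starting points from which the multipliers alternate forever and the order is exactly $\rho$.

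**Key words.** parametric optimization, dual-degeneracy, sequential quadratic programming, constant rank, order of convergence

**AMS subject classifications.** 90C30, 90C31, 90C55

## 1. Introduction

Our subject is the family of nonlinear programs

$$
\begin{array}{ll}
\min_{x\in\mathbb R^n} & f(x,t)=f_0(x)+a(t)^Tx\\
\text{subject to} & c_i(x,t)=c_i^0(x)+b_i(t)=0,\quad i\in\mathcal E,\\
& c_i(x,t)=c_i^0(x)+b_i(t)\ge 0,\quad i\in\mathcal I,
\end{array}\tag{1.1}
$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $a$ and $b$ are Lipschitz functions of $t\in[0,1]$.

Kungurtsev and Jäschke [10] studied (1.1), with $a$ and $b$ affine, under conditions that make the primal solution Lipschitz in $t$ but may force the multipliers to jump. Their method fixes the support of the multiplier during its Newton correction and makes the jumps by solving a linear program.

Basic SQP also makes jumps, since every subproblem returns a new multiplier. However, it makes them one iteration late: the primal step has already been computed from the Hessian of the old multiplier. In this paper we determine the cost of that delay under the regularity conditions of [10]. In the worst case the order of convergence falls from $2$ to $1.6956\ldots$, and the method stalls once for each unit of rank deficiency. The radius of convergence stays bounded below along the whole path.

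### 1.1. Notation

Norms are Euclidean. The $n\times m$ matrix $J(x)$ has columns $\nabla c_i^0(x)$, and $J_S(x)$ consists of the columns indexed by $S$. The Lagrangian is $L(x,y,t)=f(x,t)-c(x,t)^Ty$. Its Hessian in $x$ does not depend on $t$ and is written $H(x,y)$.

We write $\alpha\asymp\beta$ if $\alpha=O(\beta)$ and $\beta=O(\alpha)$. A sequence $e_k\to0$ has R-order at least $r>1$ if $r^k=O(\log(1/e_k))$, and exactly $r$ if $\log(1/e_k)\asymp r^k$. Throughout, $\rho$ is the real root of $\rho^3=\rho^2+2$.

### 1.2. Definitions

Let $Y=\{y\in\mathbb R^m:y_{\mathcal I}\ge0\}$, and for $y\in Y$ let

$$\mathcal N(y)=\{\ell\in\mathbb R^m:\ \ell_{\mathcal E}=0,\ \ell_{\mathcal I}\ge0,\ \ell^Ty=0\}.$$

**Definition 1.1** (residuals). For $y\in Y$, set

$$\chi(x,y,t)=\operatorname{dist}(c(x,t),\mathcal N(y)),\qquad \eta(x,y,t)=\|\nabla_xL(x,y,t)\|+\chi(x,y,t).$$

If $\eta(x,y,t)=0$, then $x$ is a *KKT point* and $y$ is a *multiplier* for it.

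A pair $(x,y)$ with $y\in Y$ and small residual in the usual form $\min(c,y)$ also has small $\eta$, once $y_i$ is set to zero for each $i\in\mathcal I$ with $y_i<c_i(x,t)$.

**Definition 1.2** (regularity conditions). Let $x$ be a KKT point and $\mathcal A=\{i:c_i(x,t)=0\}$.

1. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds if no nonzero $y\in Y$ supported on $\mathcal A$ satisfies $J(x)y=0$.
2. The *constant rank constraint qualification* (CRCQ) holds if $J_S$ has constant rank near $x$ for every $S\subseteq\mathcal A$.
3. The *general strong second-order sufficient condition* (GSSOSC) holds if, for every multiplier $y$, the matrix $H(x,y)$ is positive definite on the null space of $J_S(x)^T$, where $S=\mathcal E\cup\{i:y_i>0\}$.

The *deficiency* at $x$ is $|\mathcal A|-\operatorname{rank}J_{\mathcal A}(x)$.

## 2. Background

### 2.1. Previous results and contribution of this paper

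For a single problem, basic SQP converges quadratically if the multiplier is unique and second-order sufficiency holds [2]; see [12] for extensions. Fernández, Izmailov, and Solodov [4] obtain primal superlinear convergence without uniqueness, but they assume that the dual iterates converge. That assumption can fail in our setting.

For nonunique multipliers, fast convergence has usually been obtained by changing the method. Stabilized SQP penalizes movement of the multiplier [5, 7, 17]. Wu, Wang, and Hu [19] recently added a multiplier correction that makes its primal convergence Q-quadratic. Fischer [6] computes the multiplier from an additional quadratic program (QP). Qi and Wei [13] prove two-step superlinear convergence of a feasible SQP variant under conditions of constant rank type.

The closest work is that of Wright [18]. His analysis also uses constant rank, and it identifies the change of multiplier between iterations as the obstacle to a quadratic estimate. He removes the obstacle by retaining a working set and tolerating small violations of the other linearized constraints. We leave the subproblem unchanged and measure the effect of the obstacle.

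Uniform estimates along a path are known under strong regularity [3, 20]. The estimates in [10] are not uniform in $t$, and the authors ask whether a uniform result is possible in their setting. Kungurtsev [9] has since proved a uniform quadratic tracking bound for a method that follows several working sets. That bound assumes a local cover by regular working sets accessible to the algorithm.

We make three contributions, all under the MFCQ, the CRCQ, and the GSSOSC. First, we prove that localized basic SQP converges with R-order at least $\rho$, uniformly in $t$ and with no control on the multipliers. Second, we bound the number of exceptional iterations by the deficiency. Third, we show that both bounds are attained. We know of no earlier determination of the order of basic SQP under these conditions. A tracking estimate follows, which answers the uniformity question for SQP, though not for the method of [10].

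### 2.2. Illustrative example

For $\gamma\ge0$, consider

$$
\begin{array}{ll}
\min_{u,v} & v+u^2+2v^2\\
\text{subject to} & v+v^2+uv+u\ge0,\\
& v+v^2+uv-u\ge0,\\
& v-\gamma\ge0.
\end{array}\tag{2.1}
$$

The solution is $(0,\gamma)$. With $\sigma=y_1+y_2$, the Hessian is

$$H=\begin{pmatrix}2&-\sigma\\-\sigma&4-2\sigma\end{pmatrix},$$

which is positive definite for $0\le\sigma\le5/4$.

For $\gamma>0$, only the third constraint is active. For $\gamma=0$, all three are active, with pairwise independent gradients $(1,1)$, $(-1,1)$, $(0,1)$. The multipliers are then $(\sigma/2,\sigma/2,1-\sigma)$ with $0\le\sigma\le1$, and the deficiency is one. The conditions of Definition 1.2 hold for every $\gamma\ge0$.

Start from the exact solution at $\gamma=0$, with $y=(\frac12,\frac12,0)$, and take one SQP step for $\gamma=h>0$. The step minimizes $v+u^2-uv+v^2$ subject to $v\ge|u|$ and $v\ge h$, so it ends at $(h/2,h)$. The multiplier jumps to the third constraint, as it should, but the primal error is $h/2$ rather than $O(h^2)$.

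## 3. Algorithm

### 3.1. Overview

Informally, the order $\rho$ arises as follows. Write $e_k$ for the primal error. A jump at iteration $k$ leaves an error in the new multiplier that is proportional to the constraint violation at $x_k$, and hence to $e_{k-1}^2$. That multiplier enters the next Hessian, which gives $e_{k+2}\approx e_{k+1}e_{k-1}^2$. The characteristic equation of this recurrence is $\rho^3=\rho^2+2$.

### 3.2. Algorithm description

At $(x,y,t)$ the subproblem is

$$
\min_d\ \nabla_xf(x,t)^Td+\tfrac12d^TH(x,y)d\quad\text{subject to}\quad \ell_{\mathcal E}=0,\ \ \ell_{\mathcal I}\ge0,\tag{QP}
$$

where $\ell=c(x,t)+J(x)^Td$. Its optimality conditions are

$$
\nabla_xf(x,t)+H(x,y)d=J(x)y^+,\qquad y^+\in Y,\qquad \ell\in\mathcal N(y^+).\tag{3.1}
$$

A *$\delta$-step* replaces $(x,y)$ by $(x^+,y^+)=(x+d,y^+)$, where $(d,y^+)$ is any solution of (3.1) with $\|d\|\le\delta$. The bound excludes remote stationary points of a nonconvex subproblem. No bound is placed on $y^+-y$.

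**Algorithm 1** (basic SQP). Given $t$, $x_0$, and $y_0\in Y$, obtain $(x_{k+1},y_{k+1})$ from $(x_k,y_k)$ by a $\delta$-step, for $k=0,1,\dots$.

**Algorithm 2** (path-following). Given a grid $0=t_0<t_1<\dots<t_M=1$, an integer $N\ge1$, and $(x^0,y^0)$, obtain $(x^{j+1},y^{j+1})$ from $(x^j,y^j)$ by $N$ iterations of Algorithm 1 at $t_{j+1}$.

## 4. Convergence of the SQP method

### 4.1. Preliminaries

The first lemma is known. Its uniqueness statement is due to Kojima [8], and its Lipschitz statement to Liu [11] and to Ralph and Dempe [14].

**Lemma 4.1.** *Let $f_0$ and $c^0$ be $C^2$, and regard $(a,b)$ in (1.1) as a free parameter. Suppose that $\bar x$ is a KKT point for $(\bar a,\bar b)$ satisfying the MFCQ, the CRCQ, and the GSSOSC. Then there is a neighborhood of $\bar x$ that contains exactly one KKT point for each $(a,b)$ near $(\bar a,\bar b)$. This point is a Lipschitz function of $(a,b)$.*

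We next describe the directions in which a multiplier can jump. Suppose that $c^0$ is $C^2$ and that every column submatrix of $J$ has constant rank on a neighborhood of a closed ball $\mathcal U$. A *circuit* is a minimal index set $S$ for which the columns of $J_S(x)$ are dependent. The circuits are the same at all $x\in\mathcal U$.

For each circuit $S$ there are exactly two unit vectors $\pm\omega(x)\in\ker J(x)$ with support $S$. They can be chosen to be $C^1$ functions of $x$, and we call them *circuit vectors*. Their entries on $S$ never vanish, so these entries have constant signs and are bounded away from zero on $\mathcal U$.

We say that $u$ *conforms* to $v$ if $u_iv_i>0$ whenever $u_i\ne0$.

**Lemma 4.2.** *In this setting there is a constant $K$ such that the following hold for all $x\in\mathcal U$.*

1. *Let $\omega$ be a circuit vector with support $S$ and Jacobian $\omega'$, and put $B_\omega=\sum_i\omega_i(x)\nabla^2c_i^0(x)$. Then, for all $d$,*
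$$B_\omega d=-J(x)\omega'(x)d,\qquad \|B_\omega d\|\le K\|J_S(x)^Td\|.$$
2. *Every $v\in\mathbb R^m$ can be written as $v=\nu+\sum_j\theta_j\omega_j(x)$. Here $\theta_j>0$, the $\omega_j$ are circuit vectors, $\nu$ and all $\omega_j(x)$ conform to $v$, and*
$$\|\nu\|\le K\|J(x)v\|,\qquad \sum_j\theta_j\le K\|v\|.$$

*Proof.* Differentiating $J(x)\omega(x)=0$ gives $B_\omega=-J\omega'$. Since $B_\omega$ is symmetric, it also equals $-\omega'^TJ^T$. The rows of $\omega'$ outside $S$ vanish, which proves part 1.

For part 2, start with $\nu=v$. While some circuit vector conforms to $\nu$, subtract the largest multiple of it for which the difference still conforms to $\nu$. Each subtraction shrinks the support, so the process ends. Conformity gives $\sum_j\theta_j\le\|v\|_1$, and clearly $J(x)\nu=J(x)v$.

No circuit vector conforms to the final $\nu$. This property depends only on signs, so it holds at every $x'\in\mathcal U$. On the other hand, every nonzero vector in $\ker J(x')$ has a circuit vector conforming to it [16]. Hence the closed cone of vectors conforming to $\nu$ meets $\ker J(x')$ only at zero, for every $x'\in\mathcal U$. There are finitely many such cones, so compactness gives $\|\nu\|\le K\|J(x)\nu\|$. ∎

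Part 1 is related to the known fact that, under the CRCQ, the second-order necessary condition holds for every multiplier [1]. Part 2 is Rockafellar's conformal decomposition [16] with a uniformly bounded remainder.

### 4.2. Convergence of Algorithm 1

We work under three assumptions.

*Assumption 1.* The functions $f_0$ and $c^0$ have locally Lipschitz second derivatives, and $a$ and $b$ are Lipschitz.

*Assumption 2.* A continuous path $x^*(t)$, $t\in[0,1]$, of KKT points of (1.1) is given.

*Assumption 3.* The MFCQ, the CRCQ, and the GSSOSC hold at every $x^*(t)$.

Let $\kappa$ be the largest deficiency along the path. For the iterates of Algorithm 1, write

$$e_k=\|x_k-x^*(t)\|,\qquad \bar e_k=\sup_{j\ge k}e_j,\qquad \eta_k=\eta(x_k,y_k,t).$$

**Theorem 4.3.** *Under Assumptions 1–3 there are $\delta,\epsilon>0$ and $C\ge1$, with $C\epsilon<1$, that have the following property. For every $t\in[0,1]$, every starting pair with $y_0\in Y$ and $e_0+\eta_0\le\epsilon$, and every choice of $\delta$-steps:*

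1. *A $\delta$-step exists at each iteration, and $e_k\le C\eta_k$.*
2. *For all $k\ge0$, we have $\eta_{k+2}\le C\eta_k^2$ and $\bar e_{k+2}\le C\bar e_k^{\,2}$.*
3. *For all $k\ge2$, with at most $\kappa$ exceptions,*
$$e_{k+1}\le C\,e_k\,\bar e_{k-2}^{\,2}.\tag{4.1}$$
4. *For all $k\ge0$, we have $e_k\le(C\eta_0)^{\rho^{\,k-\kappa-2}}$.*

*In particular, $x_k$ converges to $x^*(t)$ Q-superlinearly and with R-order at least $\rho$.*

The next two theorems show that the exponents and the number of exceptions cannot be improved.

**Theorem 4.4.** *There is a polynomial problem, independent of $t$, with $n=5$, $m=4$, and $\kappa=1$, that satisfies Assumptions 1–3 and has the following property. For every $\epsilon>0$ there is a nonempty open set of starting pairs with $e_0+\eta_0\le\epsilon$ from which every subproblem has a unique KKT pair and*

$$e_{k+1}\asymp e_ke_{k-2}^2,\qquad \log(1/e_k)\asymp\rho^k.$$

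*The even and odd dual iterates converge to different multipliers.*

**Theorem 4.5.** *For every $\kappa\ge1$ there is a polynomial problem with largest deficiency $\kappa$ that satisfies Assumptions 1–3 and has starting pairs with $e_0+\eta_0=O(t)$ for which, as $t\downarrow0$,*

$$e_{2j+1}\asymp e_{2j}\asymp t^{4^j}\quad(j=1,\dots,\kappa),\qquad \bar e_3\asymp\bar e_1^{\,2}\asymp t^4.$$

*Thus, for any fixed $C$ and all small $t>0$, (4.1) fails at $k=2,4,\dots,2\kappa$.*

Because Theorem 4.3 is uniform in $t$, the grid in Algorithm 2 need not locate the jumps.

**Corollary 4.6.** *Under Assumptions 1–3 there are $h_0,C'>0$ with the following property. Let the grid spacing be at most $h\le h_0$, let $y^0\in Y$, and suppose that $\|x^0-x^*(0)\|+\eta(x^0,y^0,0)\le h$. Then Algorithm 2 with $N\in\{1,2\}$ is well defined, and $\|x^j-x^*(t_j)\|\le C'h^N$ for all $j\ge1$.*

Section 2.2 shows that the bound for $N=1$ is sharp.

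### 4.3. Proofs of results

We prove Theorem 4.3 and Corollary 4.6 here, and Theorems 4.4 and 4.5 in section 6.

Fix $\bar t$ and let $\bar x=x^*(\bar t)$. Take a small closed ball $\mathcal U$ about $\bar x$, and a neighborhood $\mathcal T$ of $\bar t$ such that $x^*(\mathcal T)$ lies in the concentric ball of half the radius.

A constraint that is inactive at $\bar t$ stays uniformly positive on $\mathcal U\times\mathcal T$. Its multiplier is therefore zero whenever $\eta$ is small, and also after every sufficiently short step. We may delete such constraints and assume that all constraints are active at $\bar t$. Lemma 4.2 then applies on $\mathcal U$, and $\dim\ker J(\bar x)\le\kappa$.

In this section, constants in $O(\cdot)$ depend only on the problem data and on $\bar t$. For small enough $\mathcal U$ and $\mathcal T$, and all $x\in\mathcal U$, $t\in\mathcal T$, and $y\in Y$, we have

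$$
\|y\|=O(\|J(x)y\|),\qquad \|x-x^*(t)\|=O(\eta(x,y,t)).\tag{4.2}
$$

The first bound follows from the MFCQ by compactness. For the second, let $\ell^-$ be the point of $\mathcal N(y)$ nearest to $c(x,t)$. Then $x$ is a KKT point for the parameters $a(t)-\nabla_xL(x,y,t)$ and $b(t)+\ell^--c(x,t)$. Lemma 4.1 gives the bound when $\eta$ is small. Otherwise the bound holds because $\mathcal U$ is bounded.

The main work is the analysis of one step. We write $e,\chi,\eta$ for the primal error and the residuals before the step, $e^+,\chi^+,\eta^+$ for their values after it, and $s=\|d\|$.

**Lemma 4.7.** *After shrinking $\mathcal T$, there are $\delta,\epsilon_1>0$ such that a $\delta$-step exists whenever $t\in\mathcal T$, $y\in Y$, and $e+\eta\le\epsilon_1$. Every such step has $x^+\in\mathcal U$ and satisfies*

$$
s=O(\eta),\qquad \eta^+=O(s),\qquad \chi^+=O(s^2),\qquad \eta^+=O(\chi+s\eta).\tag{4.3}
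$$

*Moreover, there is a union $S$ of circuits such that the number $g=\max_{i\in S}c_i(x^*(t),t)$, taken to be zero if $S$ is empty, satisfies*

$$
g=O(\chi+s\eta),\qquad e^+=O(e\eta+g).\tag{4.4}
$$

*Proof.* Take $\delta$ and $\epsilon_1$ small enough that $x,x^+\in\mathcal U$. By (4.2) and (3.1), both $y$ and $y^+$ are bounded.

*Step 1: decomposition of the jump.* Let $\Delta y=y^+-y$. By (3.1),

$$J(x)\Delta y=\nabla_xL(x,y,t)+H(x,y)d=O(\eta+s).$$

Lemma 4.2 gives a conformal decomposition $\Delta y=\nu+\sum_j\theta_j\omega_j(x)$ with $\nu=O(\eta+s)$ and $\sum_j\theta_j=O(1)$. Let $S$ be the union of the supports of the $\omega_j$. Taylor's theorem and (3.1) give

$$
\begin{aligned}
\nabla_xL(x^+,y^+,t)&=\big(H(x,y^+)-H(x,y)\big)d+O(s^2)\\
&=-\sum_j\theta_jB_{\omega_j}d+O(s(s+\eta)).
\end{aligned}\tag{4.5}
$$

Also $c(x^+,t)=\ell+O(s^2)$ with $\ell\in\mathcal N(y^+)$. Hence $\chi^+=O(s^2)$ and $\eta^+=O(s)$.

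*Step 2: the constraints in $S$ are nearly active.* Let $\ell^-\in\mathcal N(y)$ satisfy $\|c(x,t)-\ell^-\|=\chi$. Let $\omega$ be one of the $\omega_j(x)$, and let $i\in\mathcal I$.

If $\omega_i>0$, conformity gives $y_i^+>y_i\ge0$, so $\ell_i=0$. If $\omega_i<0$, it gives $y_i>0$, so $\ell_i^-=0$. Both $\ell$ and $\ell^-$ vanish on $\mathcal E$. Since $J(x)\omega=0$, it follows that

$$
\sum_i|\omega_i|\ell_i=-\omega^T\ell=-\omega^Tc(x,t),\qquad \sum_i|\omega_i|\ell_i^-=\omega^T\ell^-.\tag{4.6}
$$

The two sums have nonnegative terms, and their total is $\omega^T(\ell^--c(x,t))\le\chi$. The nonzero entries of circuit vectors are bounded away from zero, so $\ell_S$ and $\ell_S^-$ are $O(\chi)$. Consequently,

$$J_S(x)^Td=\ell_S-c_S(x,t)=O(\chi).$$

Part 1 of Lemma 4.2 and (4.5) now give $\eta^+=O(\chi+s(s+\eta))$. By (4.2),

$$s\le e+e^+=O(\eta+s^2).$$

For small $\delta$ this yields $s=O(\eta)$, which completes the proof of (4.3). For $i\in S$ we also have

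$$c_i(x^*(t),t)=\ell_i+O(s^2+e^+)=O(\chi+s\eta),$$

which is the first bound in (4.4).

*Step 3: a better multiplier for $x^+$.* We undo about half of the jump. Put

$$\tilde\omega_j=\tfrac12\omega_j(x^+)-\omega_j'(x)d,\qquad \tilde y=y^+-\sum_j\theta_j\tilde\omega_j.$$

For small $\delta$, each entry of $\tilde\omega_j$ lies between zero and the corresponding entry of $\omega_j(x)$. By conformity, each $\tilde y_i$ lies between $y_i$ and $y_i^+$. Thus $\tilde y\in Y$, and $\tilde y_i=y_i^+$ for $i\notin S$.

Using $J(x^+)\omega_j(x^+)=0$, (4.5), and $B_\omega=-J\omega'$, we find

$$
\nabla_xL(x^+,\tilde y,t)=\sum_j\theta_j\big(J(x)-J(x^+)\big)\omega_j'(x)d+O(s\eta)=O(s\eta).
$$

Replacing the entries of $\ell$ on $S$ by zero produces an element of $\mathcal N(\tilde y)$. Hence $\chi(x^+,\tilde y,t)=O(s^2+\|\ell_S\|)$.

To bound $\ell_S$, expand $c(x^*(t),t)$ about $x$. Since $J(x)\omega=0$,

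$$\omega^Tc(x,t)=\omega^Tc(x^*(t),t)+O(e^2)=O(g+e^2).$$

The first identity in (4.6) then gives $\ell_S=O(g+e^2)$. We apply (4.2) to $(x^+,\tilde y)$ and use $s\le e+e^+$ and $e=O(\eta)$ to obtain

$$e^+=O(s\eta+e^2+g)=O(e\eta+e^+\eta+g).$$

For small $\epsilon_1$ the middle term can be absorbed on the left. This proves (4.4).

*Step 4: existence.* Keep $\delta$ fixed. If no choice of $\mathcal T$ and $\epsilon_1$ ensured a $\delta$-step, there would be triples $(x_j,y_j,t_j)$ admitting none, with $x_j\to\bar x$, $t_j\to\bar t$, and residuals tending to zero. By (4.2) we may assume that $y_j$ converges to a multiplier $\bar y$ for $\bar x$.

By the GSSOSC, $d=0$ is the unique minimizer of (QP) at $(\bar x,\bar y,\bar t)$ over some ball $\|d\|\le\delta'\le\delta$. By the MFCQ, the $j$th subproblems have feasible points tending to zero. Their minimizers over this ball therefore tend to zero, and for large $j$ they are local minimizers of (QP). The constraints are affine, so these minimizers satisfy (3.1). This is a contradiction. ∎

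*Proof of Theorem 4.3.* First let $t\in\mathcal T$. Give the quantities in Lemma 4.7 the index $k$ of the step from $x_k$ to $x_{k+1}$. Whenever the lemma applies at steps $k$ and $k+1$, (4.3) gives

$$\eta_{k+1}=O(\eta_k),\qquad \chi_{k+1}+s_{k+1}\eta_{k+1}=O(s_k^2).$$

Therefore

$$
\eta_{k+2}=O(s_k^2)=O(\eta_k^2),\qquad g_{k+1}=O(s_k^2).\tag{4.7}
$$

For small $\epsilon$, induction using (4.2) shows that $\eta_{k+2}\le\eta_k/2$, that $e_k+\eta_k=O(\eta_0)$, and that the lemma applies at every step. This proves part 1.

Since $s_j\le2\bar e_k$ for $j\ge k$, (4.7) yields a constant $\Gamma$ with

$$
\eta_{k+2}=O(\bar e_k^{\,2}),\qquad \bar e_{k+2}=O(\bar e_k^{\,2}),\qquad g_j\le\Gamma\bar e_k^{\,2}\quad(j>k).\tag{4.8}
$$

This proves part 2. It also shows that $\bar e_k=\max(e_k,e_{k+1})$ when $\epsilon$ is small.

Call $k$ *exceptional* if $g_k>\Gamma\bar e_k^{\,2}$. For such a $k$, choose $i_k\in S_k$ with $c_{i_k}(x^*(t),t)=g_k$, and choose a circuit in $S_k$ that contains $i_k$. By (4.8), $i_k\notin S_j$ for every $j>k$. Thus the circuit chosen for each exceptional index contains an element missing from all those chosen later. The corresponding circuit vectors at $\bar x$ are therefore linearly independent. They lie in $\ker J(\bar x)$, so there are at most $\kappa$ exceptional indices.

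If $k\ge2$ is not exceptional, then (4.4) and (4.8) give

$$e_{k+1}=O(e_k\eta_k+\bar e_k^{\,2})=O\big((e_k+e_{k+1})\,\bar e_{k-2}^{\,2}\big).$$

Absorbing the term in $e_{k+1}$ proves part 3.

For the same $k$, we have $\bar e_{k+2}=O(\bar e_k^{\,2})=O(\bar e_k\bar e_{k-2}^{\,2})$. Hence $\bar e_{k+1}\le C_1\bar e_k\bar e_{k-2}^{\,2}$ for some $C_1\ge1$. Put $\alpha_k=-\log(C_1\bar e_k)\in(0,\infty]$. This sequence is nondecreasing, and $\alpha_{k+1}\ge\alpha_k+2\alpha_{k-2}$ at each nonexceptional $k\ge2$.

Let $n_k$ be the number of exceptional indices below $k$. We claim that

$$\alpha_k\ge\alpha_0\,\rho^{\,k-2-n_k}.$$

For $k\le2$, and across an exceptional step, this follows from monotonicity. Across any other step it follows from $n_{k-2}\le n_k$ and $\rho^k+2\rho^{k-2}=\rho^{k+1}$. Since $n_k\le\kappa$ and $\bar e_0=O(\eta_0)$, part 4 follows.

Finally, cover $[0,1]$ by finitely many neighborhoods $\mathcal T$, and take the smallest $\delta$ and the largest constants. The steps supplied by Lemma 4.7 have length $O(\eta_0)$. After reducing $\epsilon$, they are therefore $\delta$-steps for this common $\delta$. ∎

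*Proof of Corollary 4.6.* The functions $x^*$, $a$, and $b$ are Lipschitz, the first by Lemma 4.1. Passing from $t_j$ to $t_{j+1}$ thus increases each of $e$, $\chi$, and $\eta$ by at most $Dh$, for a constant $D$. Let $\chi^j$ and $\eta^j$ be the residuals of $(x^j,y^j)$ at $t_j$.

For $N=2$, Theorem 4.3 gives $\eta^{j+1}\le C(\eta^j+Dh)^2$. If $\eta^j\le h$ and $h$ is small, then $\eta^{j+1}\le C(1+D)^2h^2\le h$.

For $N=1$, (4.3) gives a constant $K\ge1$ such that

$$\chi^{j+1}\le K(\eta^j+Dh)^2,\qquad \eta^{j+1}\le K\big(\chi^j+Dh+(\eta^j+Dh)^2\big).$$

For small $h$, the bounds $\chi^j\le h$ and $\eta^j\le K(2+D)h$ are preserved.

In both cases, part 1 of Theorem 4.3 bounds the primal error by $C\eta^{j+1}$. For small $h$, this keeps the next starting pair in the required neighborhood. ∎

## 5. Discussion

For a single problem, the GSSOSC can be replaced by the ordinary second-order sufficient condition on the critical cone, for every multiplier. We used the GSSOSC only for the error bound in (4.2) and in Step 4 of Lemma 4.7. With $t$ fixed, the error bound follows from Robinson's theorem that, under the MFCQ and this weaker condition, nearby KKT points are upper Lipschitz in the perturbation [15, section 4]. Step 4 is unchanged. Theorem 4.3 therefore also holds at any such solution that satisfies Assumption 1 and the CRCQ.

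Asymptotically, the worst case takes $\log2/\log\rho\approx1.31$ times as many iterations as a quadratically convergent method. No tie-breaking rule in an exact QP solver can prevent this, because the subproblems in Theorem 4.4 have unique primal-dual solutions. A guarantee of quadratic convergence requires a change in the method, such as those in [6, 18, 19].

## 6. Worst-case examples

### 6.1. A problem that stalls $\kappa$ times

*Proof of Theorem 4.5.* Fix an integer $r\ge2$. In (2.1), take $\gamma=\frac12t^{2^r}$ and start at $(u_0,v_0)=(0,t)$ with $y_0=(\frac12,\frac12,0)$. Then $e_0+\eta_0=O(t)$. For small $t$, each subproblem below has $0\le\sigma\le5/4$ and so is strictly convex.

At a point $(0,v_k)$, the linearized constraints on the next point $(u,v)$ are

$$(1+2v_k)v-v_k^2+(v_k\pm1)u\ge0,\qquad v\ge\gamma.$$

For $k<r$, the first two are both active at $u=0$, $v=v_k^2/(1+2v_k)$. By induction this value of $v$ is $t^{2^{k+1}}(1+o(1))$, which exceeds $\gamma$. The gradient of the QP objective there is $(0,1)+O(t)$. This point therefore solves the subproblem, with multiplier $(\frac12,\frac12,0)+O(t)$.

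At $k=r$ we have $v_r=2\gamma(1+o(1))$, and the solution is

$$v_{r+1}=\gamma,\qquad u_{r+1}=\tfrac12\sigma(\gamma-v_r)=-\tfrac12\gamma(1+o(1)).$$

Indeed, the QP objective is stationary in $u$ there, the first two linearized constraints are strictly satisfied, and the third has multiplier $1+o(1)$.

At $k=r+1$ we have $\sigma=0$, so the QP objective agrees with the true objective up to a constant. The point $(0,\gamma)$ satisfies the first two linearized constraints strictly, and hence it is the next iterate.

The error is thus $\asymp t^{2^k}$ for $k\le r$, is $\asymp t^{2^r}$ for $k=r+1$, and is zero afterwards.

Now take the direct sum of $\kappa$ copies of this problem, with $r=2,4,\dots,2\kappa$. Assumptions 1–3 hold, the deficiency is $\kappa$ at $t=0$ and zero elsewhere, and the subproblems decouple. At iterations $2j$ and $2j+1$, the copies with $r<2j$ have zero error. The copy with $r=2j$ has error $\asymp t^{4^j}$, and the remaining copies have error $O(t^{4^j})$. Since also $e_1\asymp t^2$, the theorem follows. ∎

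### 6.2. A problem with order exactly $\rho$

*Proof of Theorem 4.4.* Let $x=(\xi,z)\in\mathbb R^3\times\mathbb R^2$, and put

$$q(z)=(z_1^2,\ z_1z_2,\ z_2^2)^T,\qquad w=\xi+q(z),$$

$$G=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M=\begin{pmatrix}1&4&4\\4&16&-4\\4&-4&-1\end{pmatrix}.$$

Note that $\det M=-400$. With $\mathbf 1=(1,1,1)^T$, consider

$$
\begin{array}{ll}
\min & w_1+\frac12z^TGz\\
\text{subject to} & w_1\ge0,\quad w_2=0,\quad w_3=0,\quad \mathbf 1^Tw-\frac12w^TMw\ge0.
\end{array}\tag{6.1}
$$

The solution is $x^*=0$. The gradients $\nabla w_i$ are independent everywhere. The fourth constraint gradient is their combination with coefficients $\mathbf 1-Mw$, all of which are nonzero near $x^*$. Hence the CRCQ holds and $\kappa=1$. The direction that increases $\xi_1$ verifies the MFCQ.

The multipliers are $(1-\sigma,-\sigma,-\sigma,\sigma)$ with $0\le\sigma\le1$. For each of them, the subspace in the GSSOSC is $\{\xi=0\}$, and the Hessian on that subspace is $G$. Thus the GSSOSC holds.

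*The iteration.* For a general pair $(x,y)$, let $\sigma=y_4$ and define $p\in\mathbb R^3$ by

$$Mp=(1,0,0)^T-(y_1,y_2,y_3)^T-\sigma(\mathbf 1-Mw).$$

The right-hand side is the gradient of the Lagrangian with respect to $w$. The variables $(z,w,p,\sigma)$ are coordinates on the primal-dual space. Let

$$A(p)=\sum_i(Mp)_i\nabla^2q_i=p_1A_1+p_2A_2+p_3A_3,$$

where

$$A_1=\begin{pmatrix}2&4\\4&8\end{pmatrix},\qquad A_2=\begin{pmatrix}8&16\\16&-8\end{pmatrix},\qquad A_3=\begin{pmatrix}8&-4\\-4&-2\end{pmatrix}.$$

As variables for (QP), use the linearized value $W$ of $w$ and the step $\zeta$ in $z$. Up to a constant, the objective is

$$W_1+\tfrac\sigma2(W-w)^TM(W-w)+z^TG\zeta+\tfrac12\zeta^T(G+A(p))\zeta.$$

The constraints are

$$W_1\ge0,\qquad W_2=W_3=0,\qquad (\mathbf 1-Mw)^TW\ge-\tfrac12w^TMw.$$

Suppose that $w$ and $p$ are small, that $0\le\sigma\le2$, and that $w^TMw\ne0$. On the feasible set, the objective is strictly convex in $\zeta$ and has positive derivative in $W_1$. The KKT pair is therefore unique, and there are two cases.

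- If $w^TMw>0$, then $W=0$. The fourth constraint is inactive, so $\sigma^+=0$.
- If $w^TMw<0$, then $0<W_1=O(\|w\|^2)$ and $y_1^+=0$. Stationarity in $W_1$ gives $\sigma^+=1+O(\|w\|)$.

Stationarity in $W$ reads

$$(1,0,0)^T+\sigma M(W-w)=(y_1^+,y_2^+,y_3^+)^T+\sigma^+(\mathbf 1-Mw).$$

Combining this with the definition of $p^+$, we obtain the exact formulas

$$
\begin{aligned}
z^+&=(G+A(p))^{-1}A(p)z,\\
w^+&=W+q(z^+-z),\\
p^+&=(\sigma-\sigma^+)w-\sigma W+\sigma^+w^+.
\end{aligned}
$$

Fix a small $\tau>0$. Suppose that $z,w,p$ are nonzero and that

$$
\beta:=\|p\|+\frac{\|w\|}{\|z\|}+\frac{\|z\|^2}{\|w\|}\le\tau^5.\tag{6.2}
$$

Then $\|z\|\le\beta^2$ and $\|w\|\le\beta^3$. With constants independent of $\tau$, the formulas become

$$
\begin{aligned}
z^+&=G^{-1}A(p)z+O(\tau^5\|p\|\|z\|),\\
w^+&=q(z)+O(\tau^5\|z\|^2),\\
p^+&=(\sigma-\sigma^+)w+O(\tau^5\|w\|).
\end{aligned}\tag{6.3}
$$

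*The cycle.* We distinguish two types of iterate.

| | Type I | Type II |
|---|---|---|
| $\sigma$ | $0\le\sigma\le\frac14$ | $\frac34\le\sigma\le\frac54$ |
| $z$ | $\lvert z_2\rvert\le\tau^2\lvert z_1\rvert$ | $\lvert z_1\rvert\le\tau^3\lvert z_2\rvert$ |
| $w$ | $\lvert w_1\rvert,\lvert w_2\rvert\le2\tau^3\lvert w_3\rvert$ | $\lvert w_2\rvert\le2\tau^2\lvert w_1\rvert,\ \ \lvert w_3\rvert\le2\tau^4\lvert w_1\rvert$ |
| $p$ | $\lvert p_2\rvert\le3\tau^2\lvert p_1\rvert,\ \ \lvert p_3\rvert\le3\tau^4\lvert p_1\rvert$ | $\lvert p_1\rvert,\lvert p_2\rvert\le3\tau^3\lvert p_3\rvert$ |

We claim that, for small $\tau$ and under (6.2), a step sends each type to the other.

For type I, $M_{33}=-1$ gives $w^TMw<0$, so $\sigma^+$ is close to one. The matrices $A_1$ and $A_2$ give

$$A(p)z=(p_1z_1+2p_1z_2+4p_2z_1)\,(2,4)^T+O(\tau^4|p_1z_1|).$$

Since $G^{-1}(2,4)^T=(0,2)^T$, (6.3) yields

$$z^+=2p_1z_1\big(O(\tau^4),\ 1+O(\tau^2)\big)^T.$$

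This is the type II condition on $z^+$.

For type II, $M_{11}=1$ gives $w^TMw>0$, so $\sigma^+=0$. Since $G^{-1}A_3(0,1)^T=(-2,0)^T$, we have

$$z^+=-2p_3z_2\big(1+O(\tau^3),\ O(\tau^3)\big)^T.$$

This is the type I condition on $z^+$.

In both cases $\frac12\le|\sigma-\sigma^+|\le\frac54$. The second line of (6.3) converts the condition on $z$ into the required condition on $w^+$. The third line converts the condition on $w$ into the required condition on $p^+$. This proves the claim, and it also shows that

$$
\|z^+\|\asymp\|p\|\|z\|,\qquad \|w^+\|\asymp\|z\|^2,\qquad \|p^+\|\asymp\|w\|.\tag{6.4}
$$

*The rate.* It remains to keep (6.2) true. Let $\lambda=-(\log\|z\|,\log\|w\|,\log\|p\|)^T$, and put

$$R=\begin{pmatrix}1&0&1\\2&0&0\\0&1&0\end{pmatrix},\qquad \pi=\begin{pmatrix}1\\2/\rho\\2/\rho^2\end{pmatrix}.$$

Then $R\pi=\rho\pi$. By (6.4), there is a constant $B$ such that $|\lambda^+-R\lambda|\le B\pi$ componentwise.

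Start from any pair that satisfies the type I inequalities strictly and has $|\lambda_0-\mu\pi|<\pi$, where $\mu$ is large. These pairs form a nonempty open set. They have $y_0\in Y$, and $e_0+\eta_0\to0$ as $\mu\to\infty$.

The matrix $R$ is nonnegative. Hence, as long as (6.2) has held at the earlier iterates, induction gives

$$
|\lambda_k-\mu\rho^k\pi|\le\Big(1+\frac{B}{\rho-1}\Big)\rho^k\pi.\tag{6.5}
$$

The negative logarithms of the three terms of $\beta$ are linear forms in $\lambda$. At $\pi$ they take the values $2/\rho^2$, $2/\rho-1$, and $2-2/\rho$, all of which are positive because $1<\rho<2$. For large $\mu$, (6.5) therefore implies (6.2) at iterate $k$ as well, uniformly in $k$. The induction continues indefinitely, and all steps are $\delta$-steps when $\mu$ is large.

Under (6.2) we have $e_k\asymp\|z_k\|$. Thus (6.5) gives $\log(1/e_k)\asymp\rho^k$, and (6.4) gives

$$e_{k+1}\asymp e_k\|p_k\|\asymp e_k\|w_{k-1}\|\asymp e_ke_{k-2}^2.$$

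Finally, $w_k$ and $p_k$ tend to zero. The even dual iterates therefore tend to $(1,0,0,0)$, and the odd ones tend to $(0,-1,-1,1)$. ∎

## 7. Conclusion

Under the MFCQ, the CRCQ, and the GSSOSC, basic SQP with exact Hessians and localized steps converges in a uniform neighborhood of a compact solution path, however its multipliers jump. Its worst-case R-order is exactly $\rho=1.6956\ldots$, and the worst-case number of exceptions to (4.1) is exactly the rank deficiency. We have not treated approximate Hessians or inexact subproblem solutions. The corresponding sharp orders remain to be found.
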